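\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Penalization of reflected BSDEs with default time and arbitrary optional barrier: A universal rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reflected backward stochastic differential equations with a default time, a stochastic Lipschitz driver and an optional lower barrier whose trajectories have no regularity. We penalize the equation along an explicit non-adapted clock of finite mean mass, which charges the last passage times of the normalized barrier. Under weighted square integrability conditions and the usual monotonicity in the jump variable, the penalized solutions satisfy $0\le Y-Y^n\le\sqrt{3/(2n)}$ at all times, almost surely. This order is optimal among clocks computed from the trajectory of the barrier. Already for the zero driver and barriers with values in $[0,1]$, every such clock of mass at most one has a worst-case error of at least $1/(40\sqrt n)$, and of at least $1/4$ if it does not anticipate. The same upper bound is obtained for the value of the optimal stopping problem with $f$-expectation.
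\end{abstract}

\noindent\textbf{Keywords:} Reflected backward stochastic differential equations, optional barriers, default time, penalization method, last passage times, $f$-expectation.

\section{Introduction}

Non-linear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}. El Karoui et al.\ \cite{EK} added the constraint that the solution $Y$ stays above a continuous barrier $L$. They solved the resulting reflected equation (RBSDE) by \emph{penalization}, which replaces the reflection by the term $n(L_t-Y^n_t)^+dt$. The method was extended to right-continuous barriers by Lepeltier and Xu \cite{LX}. Rates of convergence are known when the barrier has a semimartingale structure; see Gobet and Wang \cite{GW} and, for quadratic drivers, Jia et al.\ \cite{JLZ}. In markets with default, RBSDEs give the non-linear prices of American options \cite{DQS}.

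Beyond right-continuity, well-posedness is understood. It was obtained through Snell envelopes by Grigorova et al.\ \cite{G17,G20}, and by Possama\"i and Rodrigues \cite{PR} for optional barriers and stochastic Lipschitz drivers. Much less is known about penalization. The classical scheme only sees the barrier up to $dt\otimes d\mathbb P$-null sets (see Peng and Xu \cite{PX}). For barriers with left and right limits, Klimsiak et al.\ \cite{KRS} corrected it by reflecting at an array of right jumps. Elmansouri and El Otmani \cite{EE}, whose work is our starting point, used this modified scheme for equations with a default time. Three obstructions remain, and all appear with zero driver and zero terminal value.
\begin{itemize}
\item The barrier $L_t=\one_{\{B_t=1,\,t<T\}}$, with $B$ a Brownian motion, is invisible to the classical scheme. It lacks the one-sided limits that the modified scheme requires.
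\item Neither scheme has a uniform rate on continuous barriers with values in $[0,1]$, since a narrow peak is almost ignored.
\item For $L=\one_{[0,T/2)}$, both schemes give $Y^n_t=1-e^{-n(T/2-t)}$ on $(0,T/2)$, so the convergence is not uniform in time. In particular, the uniform convergence stated in \cite[Lemma 3]{EE} needs a further hypothesis.
\end{itemize}

In this paper we remove all three by changing the measure $dt$. Suppose, to simplify the formulas, that the driver is zero and the barrier is non-negative and square integrable. Put
$$
D_t=\Big(\sup_{s\ge0}L_s-L_T\Big)^2-\Big(\sup_{s\ge t}L_s-L_T\Big)^2 .
$$
This increasing process has finite mean and is not adapted: it grows when the barrier exceeds a level for the last time. We consider the equation
$$
Y^n_t=\E\Big[\xi+n\int_t^T(L-Y^n)^+\,dD\;\Big|\;\mathcal F_t\Big].
$$
Our main result, Theorem \ref{main}, gives
\begin{equation}\label{intro}
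0\le Y_t-Y^n_t\le\sqrt{\frac3{2n}},\qquad 0\le t\le T,\quad\text{a.s.},
\end{equation}
whatever the trajectories of $L$. The same bound holds for stochastic Lipschitz drivers that are monotone in the jump variable, under weighted square integrability conditions. The clock is then built from a shifted and discounted barrier, and the size of the data enters only through its mass. No stopping problem has to be solved to write it down. The martingale parts and the reflecting processes also converge strongly, at the rate $n^{-1/4}$.

The idea is the following. Suppose that $Y^n$ starts below a level $x$ while the barrier is well above $x$. Either $Y^n$ later reaches $x$, or it stays below $x$ while the barrier leaves, for the last time, each level slightly above $x$. In the second case the penalty collected along the trajectory pays for the entire final loss. Both cases are worth at least $x$, so $Y^n$ could not have started below $x$.

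Theorem \ref{opt} shows that both the exponent and the anticipation are forced. For the zero driver, barriers with values in $[0,1]$ and clocks of mean mass at most one, it identifies three regimes.
\begin{center}
\begin{tabular}{l|c}
The clock may depend on & Best worst-case error\\ \hline
the past of the barrier & at least $1/4$\\
the whole trajectory of the barrier & of order $n^{-1/2}$\\
the whole model & of order $n^{-1}$
\end{tabular}
\end{center}
The last order is attained by taking for clock the unknown reflecting process itself.

Several earlier ideas are related to ours. Penalization can be read as stopping at Poisson times \cite{DW,Liang}, so that $n\,\E D_T$ plays the role of a mean number of exercise opportunities. Li et al.\ \cite{LLR} penalize along a given adapted hazard process and obtain a stopping problem constrained to its support. The study of an optional set through the dual projection of its end is due to Az\'ema \cite{Az}. Pathwise maxima enter optimal stopping through the duality of \cite{DK,Ro}, and Chen and Goldberg \cite{CG} iterate them to obtain a regularity-free expansion of the value in discrete time. To our knowledge, the clock $D$, the estimate \eqref{intro} and the matching lower bound are new. The existence of $Y$ is a by-product of the proof, and we do not claim it as new.

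Section \ref{s2} fixes the notation. Section \ref{s3} presents the scheme and proves the main result, and Section \ref{s4} proves its optimality. Section \ref{s5} deals with optimal stopping under $\mathcal E^f$-expectations. The It\^o inequalities and the comparison principles are proved in the Appendix.

\section{Preliminaries}\label{s2}

Let $T>0$ and let $(\Omega,\mathcal F_T,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We are given an $\mathbb F$-Brownian motion $B$ and a stopping time $\tau>0$, the default time, such that
$$
M_t=\one_{\{\tau\le t\}}-\int_0^t\gamma_s\,ds
$$
is a martingale for a predictable process $\gamma\ge0$. The case $\tau=\infty$, $\gamma=0$ is allowed. Every square integrable martingale $N$ with $N_0=0$ has an orthogonal decomposition
$$
N=\int_0^\cdot Z_s\,dB_s+\int_0^\cdot U_s\,dM_s+N^\perp,\qquad\text{so that}\quad d\langle N\rangle_t\ge(Z_t^2+\gamma_tU_t^2)\,dt .
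$$
The letters $Z,U$ always denote these integrands. If $\mathbb F$ is generated by $B$ and the default, as in \cite{EE}, then $N^\perp=0$ by \cite{Ku}. We write $\mathcal T_{[\sigma,T]}$ for the set of stopping times with values in $[\sigma,T]$, and $\E_\sigma$ for $\E[\,\cdot\mid\mathcal F_\sigma]$. Inequalities between processes hold up to indistinguishability.

A process is \emph{regulated} if its trajectories have finite left and right limits. For an arbitrary process $\phi$ we put
$$
\phi_{t-}=\limsup_{s\uparrow t,\ s<t}\phi_s .
$$
If $\phi$ is optional, then $\phi_-$ is predictable \cite[IV.90]{DM}. A finite variation process $V$ is written $V_t=V_t^*+\sum_{s<t}\Delta_+V_s$, where $\Delta_+V_s=V_{s+}-V_s$, $\Delta_+V_T=0$ and $V^*$ is right-continuous. We define
\begin{equation}\label{int}
\int_s^t\phi\,dV=\int_{(s,t]}\phi_{r-}\,dV^*_r+\sum_{s\le r<t}\phi_r\,\Delta_+V_r .
\end{equation}

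\begin{definition}
A \emph{clock} is a measurable non-decreasing process $D$, not necessarily adapted, with $D_0=0$ and $\E D_T<\infty$. If $\kappa$ is a difference of two clocks, its \emph{compensator} is the predictable process
$$
K_t=(\kappa^*)^p_t+\Big(\sum_{s\le\cdot}\Delta_+\kappa_s\Big)^o_{t-},\qquad K_0=0,
$$
where $p$ and $o$ denote the dual predictable and dual optional projections.
\end{definition}

The usual properties of dual projections \cite[Chapter VI]{DM} give the following facts, in which $\phi\ge0$ is adapted and regulated. Note that $\phi$ and $\phi_-$ differ on a countable set only, so that they have the same integral against a continuous process.
\begin{itemize}
\item[(P1)] If $\kappa$ is a clock and $\eta\le\sigma$ are stopping times, then $\E_\eta\int_\eta^\sigma\phi\,dK=\E_\eta\int_\eta^\sigma\phi\,d\kappa$ and $\Delta_+K_\eta=\E_\eta\Delta_+\kappa_\eta$.
\item[(P2)] If $\int_0^\cdot\phi\,d\kappa$ is non-increasing, so is $\int_0^\cdot\phi\,dK$.
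\item[(P3)] The linear map $\kappa\mapsto K$ is bounded for the $L^1$ norm and for the $L^2$ norm of the total variation.
\end{itemize}

Let $\alpha\ge0$ be progressively measurable, with $A_t=\int_0^t\alpha_s^2ds$ finite. For $\beta\ge0$, a random variable $\xi$, a process $g$ and a martingale $N$, we set
$$
\|\xi\|_\beta^2=\E\big[e^{\beta A_T}\xi^2\big],\qquad
\|g\|_\beta^2=\E\int_0^Te^{\beta A_s}g_s^2\,ds,\qquad
\|N\|_\beta^2=\E\int_0^Te^{\beta A}\,d\langle N\rangle,
$$
and $\|(Y,N)\|_\beta^2=\|\alpha Y\|_\beta^2+\|N\|_\beta^2$. We use two spaces.
\begin{itemize}
\item $\mathcal S^2_\beta$ consists of the optional processes with $\|Y\|^2_{\mathcal S^2_\beta}=\E\sup_te^{\beta A_t}Y_t^2<\infty$.
\item $\mathfrak D^2_\beta$ consists of the triplets $(Y,N,K)$ such that $Y\in\mathcal S_\beta^2$, $\|(Y,N)\|_\beta<\infty$, and $K$ is predictable and non-decreasing with $K_0=0$ and $K_T\in L^2$.
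\end{itemize}
The letter $\mathfrak c$ denotes an absolute constant.

\begin{definition}
Let $f$ be a driver and $V$ a predictable process of finite variation. An optional process $Y$ is an \emph{$f$-process with forcing $V$} on the stochastic interval $[\eta,\sigma]$ if, for a square integrable martingale $N$,
$$
Y_t=Y_\sigma+\int_t^\sigma f(s,Y_s,Z_s,U_s)\,ds+V_\sigma-V_t-(N_\sigma-N_t),\qquad\eta\le t\le\sigma .
$$
When no interval is mentioned, it is $[0,T]$.
\end{definition}

\section{Problem presentation}\label{s3}

\subsection{RBSDE with one lower optional barrier}

A solution of the RBSDE with data $(\xi,f,L)$ is a triplet $(Y,N,K)\in\mathfrak D^2_\beta$ such that
\begin{equation}\label{R}
\left\{
\begin{aligned}
&\text{(i)}&&Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,U_s)\,ds+K_T-K_t-(N_T-N_t),\\
&\text{(ii)}&&Y_t\ge L_t,\quad 0\le t\le T,\\
&\text{(iii)}&&\int_{(0,T]}\one_{\{Y_{s-}>L_{s-}\}}\,dK^*_s+\sum_{s<T}\one_{\{Y_s>L_s\}}\Delta_+K_s=0 .
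\end{aligned}
\right.
\end{equation}
This is the formulation of \cite{G20}. For regulated barriers it agrees with that of \cite{EE}.

\medskip\noindent\textbf{The basic assumptions on the data.} We fix $\beta\ge4$.
\begin{itemize}
\item[\textbf{(H1)}] $\|\xi\|_\beta<\infty$.
\item[\textbf{(H2)}] The driver $f$ is progressively measurable and $\|f(\cdot,0,0,0)/\alpha\|_\beta<\infty$, with $0/0=0$. There are progressively measurable $\mu,\theta,\nu\ge0$ with $\mu+\theta^2+\nu^2\gamma\le\alpha^2$ and
$$
|f(t,y,z,u)-f(t,y',z',u')|\le\mu_t|y-y'|+\theta_t|z-z'|+\nu_t\gamma_t|u-u'| .
$$
\item[\textbf{(H3)}] The barrier $L$ is optional, $L^+\in\mathcal S^2_{2\beta}$ and $L_T\le\xi$.
\item[\textbf{(H4)}] The map $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing.
\end{itemize}
Assumption (H4) is the usual condition for comparison. It is weaker than the assumption of the same name in \cite{EE}, which also requires $A_T$ to be bounded. Bars will denote differences. By the Cauchy--Schwarz inequality, for every $\lambda>0$ and every process $g$,
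\begin{equation}\label{CS}
\frac{\bar f^{\,2}}{\alpha^2}\le\alpha^2\bar y^2+\bar z^2+\gamma\bar u^2,\qquad
e^{\lambda A_t}\Big(\int_t^T|g_s|\,ds\Big)^2\le\frac1\lambda\int_t^Te^{\lambda A_s}\frac{g_s^2}{\alpha_s^2}\,ds .
\end{equation}

\subsection{Penalization along a clock}

\begin{definition}
Let $D$ be a clock and let $p$ be a continuous non-decreasing function vanishing on $(-\infty,0]$. A solution of the \emph{penalized equation} with data $(\xi,f,p,D)$ is a triplet $(Y,N,K)\in\mathfrak D^2_\beta$ satisfying \eqref{R}-(i), such that $\kappa=\int_0^\cdot p(L-Y)\,dD$ is a clock and $K$ is its compensator.
\end{definition}

By (P1), a solution satisfies, at every stopping time $\eta$,
$$
Y_\eta=\E_\eta\Big[\xi+\int_\eta^Tf(s,Y_s,Z_s,U_s)\,ds+\int_\eta^Tp(L-Y)\,dD\Big].
$$
The two projections that make up $K$ are carried by the predictable set $\{Y_-<L_-\}$ and by the optional set $\{Y<L\}$, respectively. Hence, almost surely, for all $s\le t$,
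\begin{equation}\label{flat}
\Delta_+K_t=0\ \text{ if }Y_t\ge L_t,\qquad K_s=K_t\ \text{ if }Y\ge L\text{ on }[s,t).
\end{equation}
We first solve the equation with a truncated penalty. The condition $L_T\le\xi$ is not used here.

\begin{proposition}\label{ex}
Assume \textup{(H1)--(H4)}. Let $D$ be a clock, let $n,\varepsilon>0$ and $p(v)=n(v^+\wedge\varepsilon)$. The penalized equation has a unique solution, and
\begin{equation}\label{unif}
\|Y\|_{\mathcal S_\beta^2}+\|(Y,N)\|_\beta+\|K_T\|_{L^2}\le\mathfrak c\,\big(\|\xi\|_\beta+\|f(\cdot,0,0,0)/\alpha\|_\beta+\|L^+\|_{\mathcal S^2_{2\beta}}\big).
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness follows from Corollary \ref{cmp}-(i). In the first two steps the driver is a process $g$ with $\|g/\alpha\|_\beta<\infty$. Put $\Lambda=\sup_te^{\beta A_t/2}L_t^+$ and
$$
Q_t=\E_t\Big[\xi+\int_t^Tg_s\,ds\Big],\qquad
\hat Q_t=\E_t\Big[|\xi|+\int_t^T|g_s|\,ds\Big]+e^{-\beta A_t/2}\,\E_t\Lambda .
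$$
By \eqref{CS} and Doob's inequality,
\begin{equation}\label{Q}
\|Q\|_{\mathcal S^2_\beta}+\|\hat Q\|_{\mathcal S^2_\beta}\le\mathfrak c\,\big(\|\xi\|_\beta+\|g/\alpha\|_\beta+\|L^+\|_{\mathcal S^2_{2\beta}}\big).
\end{equation}
Moreover, $\hat Q$ is a $g$-process with non-decreasing forcing, and $\hat Q\ge L$. Let $\ell=(L-Q)^+$. We look for $Y=Q+y$ with
\begin{equation}\label{fix}
y_\eta=\E_\eta\int_\eta^Tp(\ell-y)\,dD .
\end{equation}
Such a $y$ is non-negative, so that $p(\ell-y)=p(L-Y)$.

\medskip\noindent\textbf{Step 1: Bounded clocks.} Assume that $D_T$ is bounded. For a pair $k=(k^-,k^\circ)$, with $k^-$ predictable and $k^\circ$ optional, define $\int k\,dD$ by \eqref{int} with $(k^-,k^\circ)$ in place of $(\phi_-,\phi)$. Let $\mathbb H$ be the Hilbert space of such pairs, with squared norm $\E\int_0^Tk^2dD$. An optional process $\phi$ is identified with $(\phi_-,\phi)$. In particular $\ell\in\mathbb H$.

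For $k\in\mathbb H$, let $K$ be the compensator of $\int_0^\cdot k\,dD$ and put $(\mathcal Gk)_t=\E_tK_T-K_t$. By (P3) and Doob's inequality, $\mathcal G$ is a bounded linear operator on $\mathbb H$. Property (P1) and Lemma \ref{ito}, with $\lambda=0$, give
\begin{equation}\label{energy}
\langle\mathcal Gk,k\rangle_{\mathbb H}=\E\int_0^T\mathcal Gk\,dK\ge\tfrac12\E K_T^2\ge0 .
\end{equation}
Thus $k\mapsto k+n\mathcal Gk$ is bounded and coercive. By Stampacchia's theorem \cite[Theorem II.2.1]{KS}, the closed convex set $\mathcal C=\{0\le k\le n\varepsilon\}$ contains a $k$ such that
$$
\langle k+n\mathcal Gk-n\ell,\,k'-k\rangle_{\mathbb H}\ge0\qquad\text{for all }k'\in\mathcal C .
$$
This says that $k$ is the projection of $n(\ell-\mathcal Gk)$ on $\mathcal C$, that is, $k=p(\ell-\mathcal Gk)$. So $y=\mathcal Gk$ solves \eqref{fix}.

\medskip\noindent\textbf{Step 2: General clocks.} Let $y^j$, $\kappa^j$, $K^j$ correspond to the clock $D\one_{\{D_T\le j\}}$. Corollary \ref{cmp}, with $A=0$, gives $y^j\le y^{j+1}\le\hat Q-Q$. Hence the pairs $p(\ell-y^j)$ decrease to a pair $k$. By dominated convergence, the total variation of $\kappa^j-\int_0^\cdot k\,dD$ tends to zero in $L^1$. Let $K$ be the compensator of $\int_0^\cdot k\,dD$ and $y_t=\E_tK_T-K_t$. By (P3) and the maximal inequality, $y^j\to y$ uniformly in probability. Therefore $k=p(\ell-y)$, and $y$ solves \eqref{fix}. From \eqref{energy} we get $\|K^j_T\|_{L^2}\le2\|\hat Q-Q\|_{\mathcal S^2_0}$, so $K_T\in L^2$.

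The process $Y=Q+y$ lies between $Q$ and $\hat Q$, hence in $\mathcal S_\beta^2$. The description of the support of $K$ gives $\int_0^te^{\beta A}Y\,dK\le K_T\sup_se^{\beta A_s}L_s^+$. Apply Lemma \ref{ito} with $\lambda=\beta$, and use $2Yg\le(\beta-1)\alpha^2Y^2+(\beta-1)^{-1}g^2/\alpha^2$. Since $\beta\ge4$,
\begin{equation}\label{ap}
Y_0^2+\|(Y,N)\|_\beta^2\le\|\xi\|_\beta^2+\tfrac13\|g/\alpha\|_\beta^2+2\|L^+\|_{\mathcal S^2_{2\beta}}\|K_T\|_{L^2}.
\end{equation}
In particular $(Y,N,K)\in\mathfrak D^2_\beta$.

\medskip\noindent\textbf{Step 3: General drivers.} Consider the solutions associated with two processes $g,g'$. Since $p$ is non-decreasing, (P2) applied to $\bar Y^+$ and $\bar Y^-$ shows that $\int_0^\cdot\bar Y\,d\bar K$ is non-increasing. The same computation then gives $\|(\bar Y,\bar N)\|_\beta^2\le\frac13\|\bar g/\alpha\|_\beta^2$. By \eqref{CS}, the map $g\mapsto f(\cdot,Y,Z,U)$ is a contraction for the norm $\|g/\alpha\|_\beta$. Its fixed point provides the solution, and it satisfies
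$$
\|g/\alpha\|_\beta^2\le2\|f(\cdot,0,0,0)/\alpha\|_\beta^2+2\|(Y,N)\|_\beta^2 .
$$
The equation also gives $\|K_T\|_{L^2}\le|Y_0|+\|\xi\|_\beta+\|g/\alpha\|_\beta+\|N\|_\beta$. Inserting these two bounds in \eqref{ap}, and using Young's inequality and \eqref{Q}, we obtain \eqref{unif}.
\end{proof}

\subsection{The last passage clock}

A \emph{floor} is an $f$-process $P\in\mathcal S^2_\beta$ with continuous non-increasing forcing and $P_T\le\xi$. The solution of the non-reflected BSDE, given by Proposition \ref{ex} with $D=0$, is always a floor. If $\xi\ge0$ and $f(\cdot,0,0,0)\ge0$, as is usual for American options, then $P=0$ is a floor. We fix a floor and set
$$
X_t=e^{-3A_t}(L_t-P_t)^+,\qquad X_t^\sharp=\sup_{t\le s\le T}X_s .
$$
\begin{itemize}
\item[\textbf{(H5)}] $\E\big[e^{8A_T}(X_0^\sharp)^2\big]<\infty$.
\end{itemize}
If $A_T$ is bounded, (H5) follows from the other assumptions.

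\begin{definition}
The \emph{last passage clock} is
\begin{equation}\label{clock}
D^\circ_t=e^{8A_T}\Big\{(X_0^\sharp-X_T)^2-(X_t^\sharp-X_T)^2\Big\},\qquad0\le t\le T .
\end{equation}
\end{definition}

Its mean mass is at most the quantity in (H5). When $P=0$, it is a function of the trajectories of $L$ and $A$ alone. The next inequality is pathwise, and it is the only property of $D^\circ$ that we shall need.

\begin{lemma}\label{path}
If $X_T\le x<x+\delta\le X_t$, then
$$
\int_t^T\big((X-x)^+\wedge\delta\big)\,dD^\circ\ge e^{8A_T}\,\delta^2\,(x-X_T).
$$
\end{lemma}

\begin{proof}
For $X_T\le v<X_0^\sharp$, let $\rho_v=\sup\{s:X_s>v\}$. We have
$$
D^\circ_s=e^{8A_T}\int_{X_T}^{X_0^\sharp}2(v-X_T)\,\one_{\{X^\sharp_s\le v\}}\,dv .
$$
There are two kinds of levels. If $X_{\rho_v}>v$, the indicator equals $\one_{\{s>\rho_v\}}$. These levels form the intervals $[X^\sharp_{s+},X^\sharp_s)$, and they produce exactly the right jumps of $D^\circ$. For the other levels, the indicator equals $\one_{\{s\ge\rho_v\}}$ and $X_{\rho_v-}\ge v$. They produce the right-continuous part of $D^\circ$.

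In both cases, the mass of the level $v$ is integrated in \eqref{int} against a value of $X$ which is at least $v$. If $v<X_t$, the indicator vanishes at $s=t$, so this mass is counted in $\int_t^T$. Keeping only the levels in $(x,x+\delta)$, we obtain the lower bound
$$
e^{8A_T}\int_x^{x+\delta}2(v-X_T)(v-x)\,dv\ge e^{8A_T}\delta^2(x-X_T).
$$
\end{proof}

\begin{remark}
Let $f=0$, $A=0$ and $P=0$. If $L$ is a non-negative continuous square integrable martingale, It\^o's formula applied to $(\max_{[\eta,t]}L-L_t)^2$ gives $\E_\eta[D^\circ_T-D^\circ_\eta]=\E_\eta[\langle L\rangle_T-\langle L\rangle_\eta]$. The compensator of $D^\circ$ is then $\langle L\rangle$, and we recover the classical penalization in the intrinsic time of the barrier. For the first example of the Introduction, $D^\circ$ is the unit mass at the last visit of $B$ to $1$, if there is one. For the third, it is a unit left jump at $T/2$, and $Y^n=\frac n{n+1}L$.
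\end{remark}

\subsection{Existence, uniqueness and rate of convergence}

We can now state the main result. For $n\ge1$, let $\varepsilon_n=\sqrt{3/(2n)}$.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H5)}. Let $D=D^\circ$ or, more generally, let $D$ be a clock such that $D-D^\circ$ is non-decreasing. For each $n\ge1$, the penalized equation with $p(v)=nv^+$ has a unique solution $(Y^n,N^n,K^n)$. The RBSDE \eqref{R} has a unique solution $(Y,N,K)$, and
\begin{equation}\label{rate}
0\le Y_t-Y_t^n\le\varepsilon_n\,e^{-A_t},\qquad0\le t\le T,\quad\text{a.s.}
\end{equation}
Moreover,
\begin{equation}\label{rate2}
\|N-N^n\|_1^2+\E\sup_{t\le T}|K_t-K_t^n|^2\le\mathfrak c\,\varepsilon_n\,(\varepsilon_n+\E K_T).
\end{equation}
\end{theorem}

\begin{proof}
The proof has four steps.

\medskip\noindent\textbf{Step 1: The barrier is violated by at most $\varepsilon_ne^{-A}$.}
Let $(Y^n,N^n,K^n)$ be given by Proposition \ref{ex} with $p(v)=n(v^+\wedge\varepsilon_n)$, and let $\kappa^n=\int_0^\cdot p(L-Y^n)\,dD$. We claim that
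\begin{equation}\label{viol}
L\le Y^n+\varepsilon_ne^{-A}.
\end{equation}
By Lemma \ref{sub}, $Y^n\ge P$. Put $W=e^{-3A}(Y^n-P)\ge0$. Fix a stopping time $\eta$, and let
$$
a=A_\eta,\qquad\delta=\varepsilon_ne^{-4a},\qquad F=\{L_\eta>Y^n_\eta+\varepsilon_ne^{-a}\},\qquad x=(X_\eta-\delta)\one_F,\qquad b=xe^{4a}.
$$
These quantities are $\mathcal F_\eta$-measurable, and $x>W_\eta\ge0$ on $F$. By the optional section theorem, it suffices to prove that $\mathbb P(F)=0$.

For $t\ge\eta$, set $r_t=xe^{3A_t}+be^{-A_t}$. Since $xe^{3A_t}\ge be^{-A_t}$, we have $dr\ge r\,dA$. The driver changes by at most $\alpha^2r$ when $P$ is replaced by $P+r$. Therefore $P+r$ is an $f$-process with non-increasing forcing on $[\eta,T]$. Consider
$$
R=e^A(P+r-Y^n)^+=\big(b+e^{4A}(x-W)\big)^+ .
$$
We have $R\le2xe^{4A_T}$, which is square integrable by (H5). Let
$$
\sigma=\inf\{t\ge\eta:W_t\ge x\}\wedge T,\qquad G=\{W_t<x\text{ for all }t\in[\eta,T]\}.
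$$
By Lemma \ref{sub}, $R^2-2\int_\eta^\cdot e^AR\,dK^n$ is a local submartingale. We localize, pass to the limit, and use (P1) to replace $K^n$ by $\kappa^n$. This gives
\begin{equation}\label{key}
\E\big[\one_FR_\eta^2\big]\le\E\Big[\one_F\Big(R_\sigma^2-2\int_\eta^\sigma e^AR\,d\kappa^n\Big)\Big].
\end{equation}
We show that the expression in parentheses is at most $b^2$ on $F$.

Outside $G$, we have $W_\sigma\ge x$ or $W_{\sigma+}\ge x$. Since $\Delta_+W=-e^{-3A}\Delta_+K^n\le0$, both cases give $W_\sigma\ge x$. Thus $R_\sigma\le b$.

On $F\cap G$, we have $\sigma=T$ and $R>b$ on $[\eta,T]$. Since $L_T\le\xi$, we also have $0\le X_T\le W_T<x$. With $q=e^{4A_T}(x-X_T)$, it follows that $R_T\le b+q$, and
\begin{equation}\label{loss}
R_T^2-b^2\le q(2b+q)\le3\,x\,e^{8A_T}(x-X_T).
\end{equation}
If $t\ge\eta$ and $X_t>x$, then $L_t-Y^n_t=e^{3A_t}(X_t-W_t)\ge e^{3a}(X_t-x)$. Since $e^{3a}\delta\le\varepsilon_n$, we get
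$$
p(L-Y^n)\ge n\,e^{3a}\big((X-x)^+\wedge\delta\big)\quad\text{on }[\eta,T].
$$
The same inequality holds for the left upper limits on $(\eta,T]$. Lemma \ref{path} at $t=\eta$ now yields
$$
2\int_\eta^Te^AR\,d\kappa^n\ge2\,e^a\,b\,n\,e^{3a}\,e^{8A_T}\delta^2(x-X_T)=2n\varepsilon_n^2\,x\,e^{8A_T}(x-X_T).
$$
As $2n\varepsilon_n^2=3$, this is the right-hand side of \eqref{loss}.

Hence \eqref{key} gives $\E[\one_FR_\eta^2]\le\E[\one_Fb^2]<\infty$. But $R_\eta>b$ on $F$, so $\mathbb P(F)=0$ and \eqref{viol} is proved. In particular the truncation is never active, and $Y^n$ solves the equation with $p(v)=nv^+$. This solution is unique by Corollary \ref{cmp}-(i).

\medskip\noindent\textbf{Step 2: Uniform convergence of $Y^n$.}
Because $\mu\le\alpha^2$, the process $Y^n+\varepsilon_ne^{-A}$ is an $f$-process with non-decreasing forcing. It dominates $L$ by Step 1. The two parts of Corollary \ref{cmp} therefore give
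\begin{equation}\label{sand}
Y^n\le Y^m\le Y^n+\varepsilon_ne^{-A},\qquad m\ge n .
\end{equation}
So $Y^n$ increases uniformly to a regulated process $Y$ which satisfies \eqref{rate}. By \eqref{viol}, $Y\ge L$.

\medskip\noindent\textbf{Step 3: Convergence of $N^n$ and $K^n$.}
Let $m\ge n$, $\bar Y=Y^m-Y^n$, and similarly for the other processes. From \eqref{sand},
$$
\int_0^Te^A\bar Y^2dA\le\varepsilon_n^2,\qquad\int_0^te^A\bar Y\,d\bar K\le\varepsilon_nK^m_T .
$$
By (H2), $2|\bar Y\bar f|\le2\alpha^2\bar Y^2+\frac12(\bar Z^2+\gamma\bar U^2)$. Lemma \ref{ito} with $\lambda=1$ then gives
$$
\|\bar N\|_1^2\le2\varepsilon_n^2+4\varepsilon_n\E K_T^m .
$$
By \eqref{CS}, $\E(\int_0^T|\bar f_s|ds)^2\le\varepsilon_n^2+\|\bar N\|_1^2$. Since $\bar K_t=\bar Y_0-\bar Y_t-\int_0^t\bar f_s\,ds+\bar N_t$, we deduce that
$$
\E\sup_t\bar K_t^2\le\mathfrak c\,\varepsilon_n(\varepsilon_n+\E K^m_T).
$$
The sequence $\E K_T^m$ is bounded by \eqref{unif}. Hence $(N^n,K^n)$ converges to a pair $(N,K)$, and \eqref{R}-(i) holds in the limit. Letting $m\to\infty$ gives \eqref{rate2}. Fatou's lemma and \eqref{unif} show that $(Y,N,K)\in\mathfrak D_\beta^2$.

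\medskip\noindent\textbf{Step 4: Skorokhod condition and uniqueness.}
Along a subsequence, $K^n\to K$ uniformly almost surely. Fix a trajectory. If $Y_t>L_t$, then $Y^n_t>L_t$ for large $n$, and \eqref{flat} gives $\Delta_+K_t=0$. If $Y_{t-}>L_{t-}$, there is $h>0$ such that $Y\ge L+h$ on $[t-h,t)$. By \eqref{rate} and \eqref{flat}, $K_t=K_{t-h}$. The set $\{Y_->L_-\}$ is thus covered by $dK^*$-null intervals of the form $(t-h,t]$. Any union of such intervals is the union of countably many of them, so \eqref{R}-(iii) holds. Uniqueness follows from Corollary \ref{cmp}-(ii).
\end{proof}

\begin{remark}
The clock $D_t=D^\circ_t+t$ is allowed in Theorem \ref{main}. By Corollary \ref{cmp}-(i), its solutions lie above those of the classical scheme. It therefore keeps any better rate for $Y$ that the classical scheme has on a regular barrier.
\end{remark}

\section{Optimality of the rate}\label{s4}

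In this section $f=0$, $\xi=0$, $A=0$ and $P=0$. Let $\mathcal L$ be the class of optional barriers with values in $[0,1]$ and $L_T=0$. For $L\in\mathcal L$ and any clock, Proposition \ref{ex} with $\varepsilon=1$ provides the solution $Y^n$ for the penalty $nv^+$, and $0\le Y^n\le Y\le1$. Multiplying the clock by a constant amounts to changing $n$, so we compare clocks of mass at most one.

\begin{definition}
A \emph{rule} $\Phi$ assigns to each function $w:[0,T]\to[0,1]$ a non-decreasing function $\Phi(w)$ with $\Phi_0(w)=0$ and $\Phi_T(w)\le1$. It is \emph{non-anticipating} if $\Phi_t(w)$ and $\Phi_{t+}(w)$ depend only on the restriction of $w$ to $[0,t]$. Its error is
$$
e_n(\Phi)=\sup_L\,(Y_0-Y_0^n),
$$
where $Y^n$ uses the clock $\Phi(L)$, and $L$ ranges over the barriers in $\mathcal L$ that have finitely many possible trajectories.
\end{definition}

Formula \eqref{clock} defines a rule $\Phi^\circ$, and $e_n(\Phi^\circ)\le\sqrt{3/(2n)}$ by Theorem \ref{main}. The following bounds hold for each fixed $n$, so they also apply to rules that depend on $n$.

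\begin{theorem}\label{opt}
Let $f=0$, $\xi=0$ and $n\ge1$.
\begin{itemize}
\item[\textup{(i)}] Every rule satisfies $e_n(\Phi)\ge1/(40\sqrt n)$.
\item[\textup{(ii)}] Every non-anticipating rule satisfies $e_n(\Phi)\ge1/4$.
\item[\textup{(iii)}] For every $L\in\mathcal L$, the infimum being taken over all clocks with $\E D_T\le1$,
$$
\frac{Y_0}{n+1}\le\inf_D\Big\|\sup_t\,(Y_t-Y^n_t)\Big\|_{L^\infty}\le\frac{Y_0}n .
$$
\end{itemize}
\end{theorem}

We first construct a barrier for which one date is decisive. Fix dates $0=t_{-1}<t_0<\dots<t_J<T$. For $s=(s_0,\dots,s_J)$, let $w^s$ be the function equal to $s_j$ at $t_j$, $0\le j\le J$, and to zero elsewhere.

\begin{lemma}\label{test}
Let $0\le k<J$ and let $S=(S_0,\dots,S_J)$ take finitely many values in $[0,1/2]^{J+1}$. Assume that $S_0,\dots,S_{k+1}$ are deterministic, that $h=S_k-S_{k+1}>0$, and that $(S_j)_{j>k}$ is a martingale. Put $c=\E\,\Delta_+\Phi_{t_k}(w^S)$. Then
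$$
e_n(\Phi)\ge\frac h{2(1+nc)} .
$$
\end{lemma}

\begin{proof}
For $j\ge k+2$, realize $S_j$ as a function of its predecessors and of $B_{t_j}-B_{t_{j-1}}$. Then $S$ is independent of $\mathcal F_{t_k}$, and $\E_{t_j}S_J=S_j$ for $j>k$. Let $G=\{B_{t_k}>B_{t_{k-1}}\}$. Define $L=w^S$, except that $L_{t_{k+1}}=1$ on $G$. The strong supermartingale $Y$ dominates $L$. Stopping at $t_{k+1}$ on $G$ and at $t_k$ on $G^c$ gives
$$
Y_0\ge\tfrac12(1+S_k).
$$
After $t_k$, the martingale $\one_G+\one_{G^c}\E_tS_J$ dominates $L$, hence also $Y^n$ by Corollary \ref{cmp}-(ii). On $G^c$ we thus have $Y^n_{t_k+}\le S_k-h$, and (P1) gives
$$
Y^n_{t_k}=Y^n_{t_k+}+nc\,(S_k-Y^n_{t_k})^+ .
$$
It follows that $Y^n_{t_k}\le\zeta$, where $\zeta=\one_G+\one_{G^c}\big(S_k-h/(1+nc)\big)$. The martingale $\E_t\zeta$ is non-negative, and it is at least $1/2$ on $[0,t_{k-1}]$. So it dominates $L$ on $[0,t_k)$. By Corollary \ref{cmp}-(ii) again,
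$$
Y_0^n\le\E\zeta=\tfrac12(1+S_k)-\frac h{2(1+nc)} .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
(i) Let $m=\lceil2\sqrt n\,\rceil$ and $h=1/(4m)$. Let $S$ be the symmetric random walk with step $h$, started at $1/4$ and absorbed at $0$ and $1/2$. Its mean absorption time is $m^2$. We can therefore choose $J$ so large that the mean number of downward steps among the first $J$ is at least $m^2/4$.

Put $d_k=\Delta_+\Phi_{t_k}(w^S)$, so that $\sum_kd_k\le1$. Consider the pairs $(k,C)$ in which $k<J$ and $C$ is an atom of $\sigma(S_0,\dots,S_{k+1})$ on which $S_{k+1}=S_k-h$. They satisfy
$$
\sum_{(k,C)}\mathbb P(C)\ge\frac{m^2}4,\qquad\sum_{(k,C)}\mathbb P(C)\,\E[d_k\mid C]\le1 .
$$
Hence $\E[d_k\mid C]\le4/m^2$ for one of them. Lemma \ref{test}, applied to the law of $S$ given $C$, yields
$$
e_n(\Phi)\ge\frac1{8(m+4n/m)}\ge\frac1{40\sqrt n}.
$$

(ii) Let $s=(1/2,\dots,1/2)$. There is $k<J$ with $\Delta_+\Phi_{t_k}(w^s)\le1/J$. Take $S_j=1/2$ for $j\le k$ and $S_j=0$ for $j>k$. Since the rule does not anticipate, Lemma \ref{test} applies with $h=1/2$ and $c\le1/J$. It remains to let $J\to\infty$.

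(iii) Let $e$ be the uniform error of a clock with $\E D_T\le1$. Since $(L-Y^n)^+\le e$, we have $Y_0^n\le ne$, and so $Y_0\le(n+1)e$. For the upper bound, note that $Y=0$ if $Y_0=0$. Otherwise take $D=K/Y_0$, which has mean mass one. By \eqref{R}-(iii),
$$
n\int_0^\cdot\big(L-Y+Y_0/n\big)^+dD=K .
$$
Thus $Y-Y_0/n$ solves the penalized equation with terminal value $-Y_0/n$. Corollary \ref{cmp}-(i) gives $Y^n\ge Y-Y_0/n$.
\end{proof}

\section{A related optimal stopping problem with $\mathcal E^f$-expectations}\label{s5}

Assume now that $L\in\mathcal S^2_\beta$ and $\xi=L_T$. For a stopping time $\eta$, let $\mathcal E^f_{\cdot,\eta}(L_\eta)$ be the first component of the non-reflected BSDE on $[0,\eta]$ with terminal value $L_\eta$. It is given by Proposition \ref{ex} with the zero clock, the driver $f\one_{[0,\eta]}$ and $A$ stopped at $\eta$. Set
$$
\mathcal V(\sigma)=\esssup_{\eta\in\mathcal T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(L_\eta).
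$$
The identity $\mathcal V(\sigma)=Y_\sigma$ is due to \cite{G20} for Lipschitz drivers. In \cite{EE} it is stated for bounded $A_T$ and regulated, right-upper semi-continuous barriers. The scheme recovers it and adds an error bound.

\begin{theorem}
Under the assumptions of Theorem \ref{main}, suppose that $L\in\mathcal S^2_\beta$ and $\xi=L_T$. Let $\sigma\in\mathcal T_{[0,T]}$ and $n\ge1$.
\begin{itemize}
\item[\textup{(i)}] We have $Y^n_\sigma\le\mathcal V(\sigma)=Y_\sigma\le Y^n_\sigma+\varepsilon_n$ a.s.
\item[\textup{(ii)}] If the trajectories of $L$ are right-upper semi-continuous, then $\eta=\inf\{t\ge\sigma:L_t\ge Y^n_t\}$ is $\varepsilon_n$-optimal: $\mathcal E^f_{\sigma,\eta}(L_\eta)\ge\mathcal V(\sigma)-\varepsilon_n$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $Y\ge L$ and $K$ is non-decreasing, Lemma \ref{sub} gives $\mathcal V(\sigma)\le Y_\sigma$. In view of \eqref{rate}, it is enough to prove that $Y^n_\sigma\le\mathcal V(\sigma)$ for every $n$.

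The optional set $\Sigma=\{t\ge\sigma:L_t\ge Y^n_t\}$ contains $T$. Let $\eta$ be its d\'ebut. By the optional section theorem, there are stopping times $\eta_j\in\Sigma$ that converge to $\eta$ in probability and equal $\eta$ on $\{\eta\in\Sigma\}$. By \eqref{flat}, $K^n_\eta=K^n_\sigma$, and $\Delta_+K^n_\eta=0$ on $\{\eta\notin\Sigma\}$. Hence $K^n_{\eta_j}-K^n_\sigma\to0$ in $L^2$.

Let $W^j=\mathcal E^f_{\cdot,\eta_j}(L_{\eta_j})$. Then $Y^n_{\eta_j}\le W^j_{\eta_j}$ and $W^j_\sigma\le\mathcal V(\sigma)$. By Lemma \ref{sub},
$$
\E\Big[\big((Y^n_\sigma-\mathcal V(\sigma))^+\big)^2\Big]\le2\,\Big\|\sup_{t\le\eta_j}e^{2A_t}|Y^n_t-W^j_t|\Big\|_{L^2}\,\big\|K^n_{\eta_j}-K^n_\sigma\big\|_{L^2}.
$$
The first norm is bounded in $j$ by \eqref{unif}, because $\beta\ge4$. The right-hand side therefore tends to zero.

(ii) On $\{\eta\notin\Sigma\}$ we would have $Y^n_\eta=Y^n_{\eta+}\le\limsup_{t\downarrow\eta}L_t\le L_\eta$, which is a contradiction. So $\eta\in\Sigma$ a.s. Since $K^n$ is constant on $[\sigma,\eta]$, Lemma \ref{sub} gives $Y^n_\sigma\le\mathcal E^f_{\sigma,\eta}(L_\eta)$, and we conclude by (i).
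\end{proof}

\appendix
\section*{Appendix}

\subsection*{It\^o inequalities for processes with regulated trajectories}

By a \emph{local submartingale} we mean the sum of a local martingale and an adapted non-decreasing process. Localizing sequences are taken to be equal to $T$ from some random index on.

Let $Y$ be a $g$-process with forcing $V$, where $g$ is a process. Let $\varphi(y)=y^2$ or $\varphi(y)=(y^+)^2$, and put $\mathcal J(y,u)=\varphi(y+u)-\varphi(y)-\varphi'(y)u\ge0$. The Gal'chouk--Lenglart formula \cite[Theorem A.1]{KRS} reads, with the convention \eqref{int},
\begin{multline}\label{GL}
\varphi(Y_t)-\varphi(Y_0)+\int_0^t\varphi'(Y)\,(g\,ds+dV)-\int_0^t\varphi'(Y_{s-})\,dN_s\\
=\frac12\int_0^t\varphi''(Y_s)\,d\langle N^c\rangle_s+\sum_{0<s\le t}\mathcal J(Y_{s-},Y_s-Y_{s-})+\sum_{s<t}\mathcal J(Y_s,\Delta_+Y_s).
\end{multline}
For $(y^+)^2$ we take $\varphi''=2\one_{(0,\infty)}$. The formula follows by approximating $\varphi''$ from below by continuous functions.

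\begin{lemma}\label{ito}
For every $\lambda\ge0$, the process
$$
e^{\lambda A}Y^2+2\int_0^\cdot e^{\lambda A}Y\,(g\,ds+dV)-\int_0^\cdot e^{\lambda A}\big(\lambda Y^2\,dA+d\langle N\rangle\big)
$$
is a local submartingale.
\end{lemma}

\begin{proof}
For $\varphi(y)=y^2$, the first two terms on the right of \eqref{GL} add up to $[N]-2[N,V^*]+[V^*]$. The process $[N]-\langle N\rangle$ is a martingale. Since $V^*$ is predictable, $[N,V^*]$ is a local martingale. An integration by parts with $e^{\lambda A}$ completes the proof.
\end{proof}

\subsection*{Comparison principles}

Here $f$ satisfies the Lipschitz condition of (H2) and (H4). If $f$ does not depend on $(y,z,u)$, we may take $A=0$.

\begin{lemma}\label{sub}
Let $Y^1,Y^2$ be $f$-processes on $[\eta,\sigma]$ with forcings $V^1,V^2$, and let $R=e^A(Y^1-Y^2)^+$. Then
$$
R^2+2\int_\eta^\cdot e^AR\,d(V^1-V^2)
$$
is a local submartingale on $[\eta,\sigma]$. If, in addition, $\sup R\in L^2$, $R_\sigma=0$ and $\int_\eta^\cdot R\,d(V^1-V^2)$ is non-increasing, then $Y^1\le Y^2$ on $[\eta,\sigma]$.
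\end{lemma}

\begin{proof}
Apply \eqref{GL} to $Y=Y^1-Y^2$ and $\varphi(y)=(y^+)^2$. Here $g,V,N,Z,U$ denote differences. On the right-hand side we keep only $\one_{\{Y>0\}}Z^2ds$ and the left jump at $\tau$.

Since $\tau$ is totally inaccessible, $Y_\tau-Y_{\tau-}=U_\tau+\Delta N^\perp_\tau$. Let $\psi=\varphi'(Y_-+U)-\varphi'(Y_-)$, so that $|\psi|\le2|U|$. By convexity, the term at $\tau$ is at least $\mathcal J(Y_{\tau-},U_\tau)+\psi_\tau\Delta N_\tau^\perp$. The second summand is the increment of $[\int\psi\,dM,N^\perp]$, which is a martingale by orthogonality. The first has compensator $\gamma\mathcal J(Y,U)\,ds$. After an integration by parts with $e^{2A}$, it thus suffices to prove that
\begin{equation}\label{drift}
2Yg-Z^2-\gamma\mathcal J(Y,U)\le2\alpha^2Y^2\qquad\text{on }\{Y>0\}.
\end{equation}
Let $\nu'=\nu\wedge1$. By (H2) and (H4), $g\le\mu Y+\theta|Z|+\gamma(\nu U^++\nu'U^-)$ on this set. We have $2\theta Y|Z|-Z^2\le\theta^2Y^2$. If $U\ge-Y$, then $\mathcal J=U^2$ and $2\nu Y|U|-\mathcal J\le\nu^2Y^2$. If $U<-Y$, then $\mathcal J=2Y|U|-Y^2$, and
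$$
2\nu'Y|U|-\mathcal J\le(2\nu'-1)Y^2\le\nu^2Y^2 .
$$
This proves \eqref{drift}. Under the additional assumptions, localization gives $\E R_\rho^2\le\E R_\sigma^2=0$ for every stopping time $\rho$ in $[\eta,\sigma]$. We conclude by the optional section theorem.
\end{proof}

\begin{corollary}\label{cmp}
In the setting of Lemma \ref{sub}, assume that $\sup R\in L^2$ and $Y^1_\sigma\le Y^2_\sigma$. Then $Y^1\le Y^2$ on $[\eta,\sigma]$ in each of the following cases.
\begin{itemize}
\item[\textup{(i)}] For $i=1,2$, $V^i$ is the compensator of $\kappa^i=\int_0^\cdot p^i(L-Y^i)\,dD^i$, where $p^1\le p^2$ are penalties and $D^2-D^1$ is non-decreasing.
\item[\textup{(ii)}] $V^2$ is non-decreasing, $Y^2\ge L$ on $[\eta,\sigma)$, and either $V^1$ is as in \textup{(i)} or $(Y^1,V^1)$ satisfies \eqref{R}\textup{-(iii)}.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $p^1(L-Y^1)\le p^2(L-Y^2)$ where $R>0$, and the same holds for the left upper limits where $R_->0$. So $\int_\eta^\cdot R\,d(\kappa^1-\kappa^2)$ is non-increasing, and (P2) applies. In case (ii), $Y^1>L$ on $\{R>0\}\cap[\eta,\sigma)$ and $Y^1_->L_-$ on $\{R_->0\}\cap(\eta,\sigma]$. Hence $\int_\eta^\cdot R\,dV^1=0$. In both cases Lemma \ref{sub} gives the result.
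\end{proof}

\end{document}
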